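# Polylogarithmic norm bounds from finitely many Rayleigh quotients, with an application to the PESS preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eigenvalue enclosures for preconditioned block matrices are usually derived from a few Rayleigh quotients. We give conditions under which such an argument also bounds polynomials of the matrix. Let $X$ be a compact set that satisfies an exterior corkscrew condition and whose components have diameters comparable to that of $X$. Suppose that every $z\notin X$ is excluded from the spectrum of $T$ with a margin proportional to $\operatorname{dist}(z,X)$. The exclusion may use a symmetrizer from a fixed $d$-dimensional space, or the $d\times d$ Rayleigh matrices, formed with block vectors, of a partition of $T$. We prove that $\|p(T)\|\le C\log^{\gamma}(ek)\max_X|p|$ for every polynomial $p$ of degree at most $k$. The constants do not depend on the order of $T$, the number $d$ is arbitrary, and no symmetry is assumed. A power of $\log k$ is necessary. As an application, we obtain a dimension-free GMRES bound, in the norm defined by a positive definite shift, for the parameterized extended shift-splitting (PESS) preconditioner.

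**KEYWORDS**

block numerical range, GMRES, Kreiss condition, saddle point problem, shift-splitting, spectral set

## 1 | INTRODUCTION

We start from the linear system

$$\mathfrak A w=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}w=f,\tag{1}$$

in which $A\in\mathbb R^{m\times m}$ has a positive definite symmetric part and $B\in\mathbb R^{m\times n}$ has rank $n$. Shift-splitting goes back to Bai et al. [1] and was carried over to (1) by Cao et al. [2, 3]. Vakili, Ebadi and Vuik [4] collected many of its variants in the preconditioner

$$\mathcal P_{PESS}=\Omega+l\mathfrak A,\qquad \Omega=\operatorname{diag}(\alpha P,\beta Q),\tag{2}$$

where $P$ and $Q$ are symmetric positive definite. They reduce the eigenvalue problem for $\mathcal P_{PESS}^{-1}\mathfrak A$ to a scalar equation whose coefficients are Rayleigh quotients. They then take the resulting enclosure as evidence that GMRES converges quickly. Much of the literature on block preconditioners argues in the same way.

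The last step needs a justification, since eigenvalues alone do not restrict the convergence curve of GMRES [5]. What is required is a bound for $\|p(T)\|$, where $T$ is the preconditioned matrix and $p$ is a polynomial.

For the single quotient $x^*Tx$, such a bound is known. Crouzeix [6] proved that $\|p(T)\|\le C\max_{W(T)}|p|$, where $W(T)$ is the numerical range. Crouzeix and Palencia [7] lowered the constant, and Jin [8] and Lorist and Schwenninger [9] reached the optimal value $2$. Crouzeix and Greenbaum [10] treated numerical ranges with a disk removed.

Several quotients give smaller and usually nonconvex sets, such as the quadratic and block numerical ranges [11], which Frommer et al. [12] used to design Krylov methods. These sets come with resolvent estimates, but a resolvent estimate alone is weak. Under the Kreiss condition $\|(z-T)^{-1}\|\le K/\operatorname{dist}(z,X)$, the dimension-free bounds of Toh and Trefethen [13] grow linearly with the degree. Spijker et al. [14] showed that almost linear growth occurs.

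In this article, we show that this growth is only polylogarithmic when the Kreiss condition is certified by a bounded number of Rayleigh quotients, in the sense of Definition 2. Under the geometric conditions of Theorem 1,

$$\|p(T)\|\le C\log^{\gamma}(ek)\,\max_X|p|,\qquad \deg p\le k.\tag{3}$$

In particular, for any fixed number of blocks, such a set $X$ satisfies (3) as soon as it is a $K$-spectral set for all the small Rayleigh matrices (4). We know of no earlier bound of this type for an arbitrary number of quotients or blocks. Our exponent $\gamma$ is large, so (3) is an asymptotic statement.

Several tools are borrowed. Symmetrizers are due to Kreiss [15], and Lemma 1 is an S-procedure argument of the kind used for multipliers in control theory [16]. We also use square integrals of the resolvent and its adjoint [17, 18], the Cauchy–Green calculus [19], and corkscrew points and sawtooth curves [20]. The new step is to color the points outside $X$ by their symmetrizers. Between two points of one color, any range of scales can be crossed at a polylogarithmic cost, and there are only boundedly many colors.

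Section 2 describes the enclosures. Section 3 proves the norm bound. Section 4 applies it to the PESS preconditioned matrix. Section 5 gives two examples on sharpness, and Section 6 concludes.

## 2 | DESCRIPTION OF THE ENCLOSURES AND THEIR SYMMETRIZERS

Let $T\in\mathbb C^{N\times N}$, and let $X\subset\mathbb C$ be compact with diameter $D>0$. Norms are Euclidean unless marked otherwise, $\langle x,y\rangle=y^*x$, and $\operatorname{Re}Y=(Y+Y^*)/2$. We write

$$R(z)=(z-T)^{-1},\qquad \sigma(z)=\sigma_{\min}(z-T),\qquad t(z)=\operatorname{dist}(z,X).$$

Both $\sigma$ and $t$ are $1$-Lipschitz.

**Definition 1.** The set $X$ satisfies the *corkscrew condition* with constant $\kappa\ge1$ if, for all $z\notin X$ and $r>0$, there is a point $z'$ with $|z'-z|\le r$ and $t(z')\ge r/\kappa$.

Convex sets satisfy this condition with $\kappa=1$. It also allows nonconvex sets, holes and several components.

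Let $T=(T_{ij})$ be partitioned, with square diagonal blocks of orders $N_i$. A *Rayleigh matrix* of $T$ is a matrix

$$M=\big(\operatorname{tr}(Y_i^*T_{ij}Y_j)\big)_{i,j},\qquad Y_i\in\mathbb C^{N_i\times r},\quad \|Y_i\|_F=1,\quad r\ge1.\tag{4}$$

The case $r=1$ defines the block numerical range [11]. We require all $r$. For every $r$ we still have $M_{ii}\in W(T_{ii})$ and $|M_{ij}|\le\|T_{ij}\|$.

**Definition 2.** Let $d,K\ge1$. The set $X$ is a *$(d,K)$-enclosure* of $T$ if there are a space $\mathcal V\subset\mathbb C^{N\times N}$ of dimension at most $d$ and a partition of $T$ with at most $d$ block rows such that each $z\notin X$ satisfies at least one of the following conditions.

- **(A)** There is a *symmetrizer* $G\in\mathcal V$ with $\|G\|\le1$ and $\operatorname{Re}\,[G(z-T)]\succeq (t(z)/K)I$.
- **(B)** Every Rayleigh matrix $M$ satisfies $\sigma_{\min}(z-M)\ge t(z)/K$.

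*Remark 1.* Condition (A) expresses the usual Rayleigh quotient argument. Take test matrices $G_1,\dots,G_d$ of norm at most one. An eigenpair $(z,x)$ with $\|x\|=1$ satisfies $za_i=b_i$, where $a_i=x^*G_ix$ and $b_i=x^*G_iTx$. Let $\mathcal S$ be a compact convex set containing $(a,b)$ for all unit vectors $x$. If $\max_i|za_i-b_i|\ge t(z)/K$ on $\mathcal S$, then a separating hyperplane gives (A) with $G=\sum g_iG_i$ and $\sum|g_i|\le1$.

From now until the end of Section 3, $X$ is a $(d,K)$-enclosure that satisfies Definition 1. We denote the orthogonal block projections by $\Pi_i$ and put $c_0=1/(4\sqrt d\,K)$.

**Lemma 1.** *For every $z\notin X$ there is a matrix $G$ such that*

$$\operatorname{Re}\,[G(z-T)]\succeq c_0t(z)(I+GG^*),\tag{5}$$

*and either $G\in\mathcal V$ with $\|G\|\le1$, or $G=\sum g_i\Pi_i$ with $g_i\in\mathbb C$. Consequently, the spectrum of $T$ lies in $X$, and*

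$$\|R(z)\|\le\frac1{c_0t(z)},\qquad \|G^*R(z)\|\le\frac1{c_0t(z)}.\tag{6}$$

*Proof.* In case (A), inequality (5) follows from $I+GG^*\preceq2I$.

In case (B), we use Sion's theorem [21]: for a continuous concave–convex function on a product of convex sets, one of which is compact, the supremum and the infimum commute. Put $s=2c_0t(z)$. For $\rho\succeq0$ with $\operatorname{tr}\rho=1$, define

$$\xi_i(\rho)=\sqrt{\operatorname{tr}(\Pi_i\rho)},\qquad \psi_i(\rho)=\operatorname{tr}(\Pi_i(z-T)\rho).$$

Write $\rho=YY^*$, where the last column of $Y$ is zero and the block rows of $Y$ are $\xi_iY_i$ with $\|Y_i\|_F=1$. If $\xi_i=0$, choose $Y_i$ supported in the last column. The matrix (4) then satisfies $\psi_i=\xi_i((z-M)\xi)_i$, and $((z-M)\xi)_i=0$ whenever $\xi_i=0$. Since $\|\xi\|=1$, condition (B) gives an index $i$ with $|\psi_i|>s\xi_i$.

The function $\sum_i(\operatorname{Re}g_i\psi_i-s|g_i|\xi_i)$ is concave in $g$ on $\{\sum|g_i|\le1\}$ and convex in $\rho$. Hence one $g$ makes it positive for all $\rho$. For $G=\sum g_i\Pi_i$ and $\mathcal Q=\operatorname{Re}[G(z-T)]$, this gives

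$$\operatorname{tr}(\mathcal Q\rho)>s\sqrt{\operatorname{tr}(GG^*\rho)}=\inf_{\theta>0}\ \frac s2\big(\theta\operatorname{tr}(GG^*\rho)+\theta^{-1}\big).$$

A second application of Sion's theorem gives one $\theta$ with $\mathcal Q\succeq\frac s2(\theta GG^*+\theta^{-1}I)$. Replacing $G$ by $\theta G$ proves (5).

Finally, (5) implies $c_0t(z)(\|x\|^2+\|G^*x\|^2)\le\|(z-T)x\|\,\|G^*x\|$, which yields (6). ■

The numbers $g_i$ may be arbitrarily large. The next lemma separates the large ones. Let $\mathcal V'=\mathcal V+\operatorname{span}\{\Pi_i\}$, so that $\dim\mathcal V'\le2d$.

**Lemma 2.** *Let $0<\eta<1$. For every $z\notin X$ there are a number $\Lambda_z\in\{(c_0\eta)^{-j}:0\le j\le d\}$, a possibly empty sum $\Pi_z$ of block projections, and $F_z\in\mathcal V'$ with $\|F_z\|\le\Lambda_z$, such that*

$$\operatorname{Re}\langle F_z(z-T)x,x\rangle\ge c_0t(z)\|x\|^2\quad\text{whenever }\Pi_z(z-T)x=0,\tag{7}$$

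$$\|\Pi_zR(z)\|\le\frac{\eta}{\Lambda_zt(z)}.\tag{8}$$

*Proof.* Take $G$ from Lemma 1. If $\|G\|\le1$, put $\Lambda_z=1$, $\Pi_z=0$ and $F_z=G$. Otherwise, one of the $d+1$ possible values of $\Lambda_z$ is such that no $|g_i|$ lies in $(\Lambda_z,\Lambda_z/(c_0\eta)]$. Let $\Pi_z$ be the sum of those $\Pi_i$ for which $|g_i|>\Lambda_z$, and put $F_z=G(I-\Pi_z)$. Then (7) follows from (5), and (8) follows from (6). ■

Divide the ball of radius $(c_0\eta)^{-d}$ in $\mathcal V'$ into boundedly many cells of diameter at most $\eta$. The *color* of $z$ consists of $\Lambda_z$, $\Pi_z$ and the cell that contains $F_z$. The number of colors is bounded in terms of $d$, $K$ and $\eta$.

## 3 | THE NORM BOUND

In this section, $C$ and $c$ denote positive constants that depend only on $d,K,\kappa$ and may change from line to line. For vectors $u,v$ and $s>0$, define

$$\Phi_s(z;u,v)=s|\langle R(z)u,v\rangle|+s^2\|R(z)u\|^2+s^2\|R(z)^*v\|^2.$$

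**Lemma 3.** *Let $z,\zeta$ lie outside the spectrum, with $s\le\mu$ and $|z-\zeta|\le C\mu$. Put $u'=\mu R(\zeta)u$ and $v'=\mu R(\zeta)^*v$. Then $\|u'\|^2+\|v'\|^2\le\Phi_\mu(\zeta;u,v)$ and*

$$\Phi_s(z;u,v)\le C\frac s\mu\,\Phi_\mu(\zeta;u,v)+C\,\Phi_s(z;u',v').\tag{9}$$

*If also $\sigma(z)\ge cs$, then*

$$\Phi_s(z;u,v)\le C\,\Phi_\mu(\zeta;u,v).\tag{10}$$

*Proof.* For the two squared terms, use $R(z)=R(\zeta)+(\zeta-z)R(z)R(\zeta)$. For the first term, use

$$R(z)=R(\zeta)+(\zeta-z)R(\zeta)^2+(\zeta-z)^2R(\zeta)R(z)R(\zeta).$$

This proves (9). If $\sigma(z)\ge cs$, then $\Phi_s(z;u',v')\le C(\|u'\|^2+\|v'\|^2)$, and (10) follows. ■

The next lemma fixes $\eta$. It shows that a repeated color provides a bounded symmetrizer that is definite on approximate eigenvectors.

**Lemma 4.** *The number $\eta$ can be chosen, depending only on $d,K,\kappa$, so that the following holds. Let $\zeta\notin X$ and $\mu=t(\zeta)$. There is a holomorphic matrix function $V$ on $|z-\zeta|\le5\kappa\mu$, with $\|V\|\le C$, such that $H_z=F_zV(z)$ satisfies*

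$$\operatorname{Re}\langle H_z(z-T)x,x\rangle+C\mu^{-1}\|(z-T)x\|^2\ge c\,t(z)\|x\|^2,\tag{11}$$

$$\operatorname{Re}\,[(\zeta-z)\langle H_zx,x\rangle]+C\mu^{-1}\|(z-T)x\|^2\ge c\mu\|x\|^2\tag{12}$$

*for all $x$, whenever $z\notin X$ has the color of $\zeta$, $|z-\zeta|\le4\kappa\mu$ and $t(z)\le\mu$.*

*Proof.* Write $\Pi=\Pi_\zeta$ and $\Lambda=\Lambda_\zeta$, and require $10\kappa\eta\le1$. In this proof, the constants in $O(\cdot)$ depend only on $c_0$ and $\kappa$. Define

$$U(z)=(I+(z-\zeta)\Pi R(\zeta))^{-1}\Pi,\qquad V(z)=I-(I+(z-\zeta)R(\zeta))U(z).$$

By (8), the Neumann series for $U$ converges, $\|U\|\le2$ and $U=\Pi U=U\Pi$. Therefore

$$\|V\|=O(1),\qquad \Pi V=0,\qquad V-I=(V-I)\Pi.$$

Let $\|x\|=1$ and $u=(z-T)x$. The vector $x'=x-R(\zeta)U(z)u$ satisfies $(z-T)x'=V(z)u$ and $\|x'-x\|=O(\|u\|/\mu)$. Since $\Pi_z=\Pi$, inequality (7) gives $\operatorname{Re}\langle H_zu,x'\rangle\ge c_0t(z)\|x'\|^2$. Replacing $x'$ by $x$ and using $t(z)\le\mu$ proves (11).

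For (12), first assume $\|u\|\le\eta\mu/\Lambda$. Put $w=(\zeta-T)x=u+(\zeta-z)x$, so that $\|w\|=O(\mu)$. By (8), $\|\Pi x\|=O(\eta/\Lambda)$, and hence $\|\Pi w\|=O(\eta\mu/\Lambda)$. The vector $x''=x-R(\zeta)\Pi w$ therefore satisfies

$$x''=x+O(\eta/\Lambda),\qquad(\zeta-T)x''=(I-\Pi)w=(\zeta-z)V(z)x+O(\eta\mu/\Lambda).$$

Apply (7) at $\zeta$ to $x''$. Since $\|F_\zeta\|\le\Lambda$ and $\|F_\zeta-F_z\|\le\eta$, we obtain

$$\operatorname{Re}\,[(\zeta-z)\langle H_zx,x\rangle]\ge c_0\mu-O(\eta\mu).$$

Fix $\eta$ so that the right side is at least $c_0\mu/2$. Now $\Lambda\le C$. In the remaining case $\|u\|>\eta\mu/\Lambda$, inequality (12) holds once its constant $C$ is large enough. ■

The following lemma is the main step. It compares two scales whose ratio may be arbitrarily large.

**Lemma 5.** *Let $\zeta\notin X$, $\mu=t(\zeta)$, $0<s\le\mu$ and $L\ge1+\log(\mu/s)$. Let $\mathcal Y$ be an $s$-separated set of points $z$ that have the color of $\zeta$ and satisfy*

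$$|z-\zeta|\le4\kappa\mu,\qquad t(z)=s,\qquad\sigma(z)\le4\kappa s.$$

*Then $\sum_{z\in\mathcal Y}\Phi_s(z;u,v)\le CL^{4d+8}\,\Phi_\mu(\zeta;u,v)$ for all $u,v$.*

*Proof.* Put $\varepsilon=\varepsilon_0/L$, where $\varepsilon_0$ is a sufficiently small constant. The constants in Steps 1–5 do not depend on $\varepsilon_0$.

For $z\in\mathcal Y$, choose a unit vector $x_z$ with $\|(z-T)x_z\|\le4\kappa s$, and put $\nu_z=\langle H_zx_z,x_z\rangle$. Divide $\mathcal Y$ into at most $C\varepsilon^{-4d-6}$ classes so that distinct points of one class satisfy

$$s/\varepsilon\le|z-z'|\le\varepsilon\mu,\qquad\|F_z-F_{z'}\|\le\varepsilon,\qquad|\nu_z-\nu_{z'}|\le\varepsilon.$$

By (9), it suffices to prove that each class $\mathcal Y_0$ satisfies, for all $u,v$,

$$\#\mathcal Y_0\le C\mu/s,\qquad\sum_{z\in\mathcal Y_0}\Phi_s(z;u,v)\le CL^2(\|u\|^2+\|v\|^2).\tag{13}$$

For a single point this follows from (6). We therefore assume that the class has at least two points, so that $s\le\varepsilon^2\mu$.

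Fix $z_0\in\mathcal Y_0$ and put $H_0=H_{z_0}$, $\nu=\nu_{z_0}$ and $\omega=(\zeta-z_0)/\mu$. Cauchy's estimate for $V$ gives $\|H_z-H_0\|\le C\varepsilon$ on the class. By (12),

$$\operatorname{Re}\,[\omega\langle Hx,x\rangle]+C\mu^{-2}\|(\xi-T)x\|^2\ge c\|x\|^2\tag{14}$$

whenever $\|H-H_0\|\le C\varepsilon$ and $|\xi-z_0|\le C\varepsilon\mu$.

*Step 1: the class is nearly collinear.* Taking $x=x_{z_0}$, $H=H_0$ and $\xi=z_0$ in (14) gives $|\nu|\ge c$. Applying (11) at $z'$ to $x_z$ gives

$$\operatorname{Re}[(z'-z)\nu]\ge-C\big(s+\varepsilon|z'-z|+|z'-z|^2/\mu\big)\ge-C\varepsilon|z'-z|.$$

The same holds with $z$ and $z'$ exchanged. Thus every difference $z'-z$ makes an angle at most $C\varepsilon$ with $\tau$ or $-\tau$, where $\tau=i\bar\nu/|\nu|$.

Order the points along $\tau$ and join consecutive ones by segments. The arclength parametrization $\Gamma:[0,y_*]\to\mathbb C$ of this polygon satisfies $|\Gamma'-\tau|\le C\varepsilon$ and $y_*\le2\varepsilon\mu$. This proves the first part of (13).

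*Step 2: symmetrizers on a family of curves.* Let $\Delta(y)$ be the distance from $y$ to the nearest parameter of a vertex. If $\Gamma(y)=(1-\lambda)z+\lambda z'$ on an edge, put $H(y)=(1-\lambda)H_z+\lambda H_{z'}$. Then $\lambda(1-\lambda)|z'-z|\le\Delta(y)$, and

$$(1-\lambda)H_z(z-T)+\lambda H_{z'}(z'-T)=H(y)(\Gamma-T)+\lambda(1-\lambda)(z'-z)(H_{z'}-H_z),$$

$$(1-\lambda)\|(z-T)x\|^2+\lambda\|(z'-T)x\|^2=\|(\Gamma-T)x\|^2+\lambda(1-\lambda)|z'-z|^2\|x\|^2.$$

Averaging (11) therefore gives

$$\operatorname{Re}\langle H(y)(\Gamma-T)x,x\rangle+C\mu^{-1}\|(\Gamma-T)x\|^2\ge(cs-C\varepsilon\Delta)\|x\|^2.$$

For $0\le h\le\varepsilon\mu$, define

$$h'=h+C_1\varepsilon\Delta(y),\qquad\xi=\xi(y,h)=\Gamma(y)+h'\omega.$$

Add $h'$ times (14) to the last inequality. Replacing $\Gamma$ by $\xi$ in the squared term changes its constant and costs $Ch'^2\mu^{-1}\|x\|^2\le C\varepsilon h'\|x\|^2$. Choose $C_1$ large enough to absorb $C\varepsilon\Delta$, and then take $\varepsilon_0$ small. For a large constant $C_2$, the matrix

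$$Z=H(y)^*+C_2\mu^{-1}(\xi-T)$$

then satisfies

$$\operatorname{Re}\langle(\xi-T)x,Zx\rangle\ge c(s+h)\|x\|^2+\mu^{-1}\|(\xi-T)x\|^2.\tag{15}$$

In particular, $\sigma(\xi)\ge c(s+h)$.

*Step 3: cancellation along the curves.* Define the finite number

$$\mathcal I=\sup\Big\{\int_0^{y_*}|\langle R(\xi(y,h))u,v\rangle|\,dy:\ 0\le h\le\varepsilon\mu,\ \|u\|=\|v\|=1\Big\}.$$

Apply Cauchy's theorem to the image of the boundary of $[0,y_*]\times[h,\varepsilon\mu]$. The top contributes at most $C$, and each side contributes at most $C\int_0^{\varepsilon\mu}dh/(s+h)\le CL$. Since $|\partial_y\xi-\tau|\le C\varepsilon$, we obtain $\|\int R(\xi)\,dy\|\le C(L+\varepsilon\mathcal I)$.

For a matrix function $E(y)$, let $\|E\|_\pi$ be the infimum of $\sum_j\sup_y|e_j(y)|\,\|E_j\|$ over all expansions $E(y)=\sum_je_j(y)E_j$ with scalar functions $e_j$ and constant matrices $E_j$. This norm is submultiplicative and invariant under adjoints. If $\|E-E_0\|_\pi\le C\varepsilon$ for a constant matrix with $\|E_0\|\le C$, then termwise estimation gives

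$$\Big\|\int E(y)R(\xi)\,dy\Big\|+\Big\|\int R(\xi)E(y)\,dy\Big\|\le C(L+\varepsilon\mathcal I).\tag{16}$$

We have $\|H-H_0\|_\pi\le C\varepsilon$. To see this, expand $F_z-F_{z_0}$ in an Auerbach basis of $\mathcal V'$, expand $V(z)$ in its Taylor series at $z_0$, and interpolate the scalar coefficients of $H_z-H_0$ linearly along the edges.

*Step 4: square integrals.* We claim that

$$(s+h)\int_0^{y_*}\big(\|R(\xi)u\|^2+\|R(\xi)^*u\|^2\big)dy\le C(L+\varepsilon\mathcal I)\|u\|^2.\tag{17}$$

Taking $x=R(\xi)u$ in (15) gives

$$c(s+h)\|R(\xi)u\|^2\le\operatorname{Re}\langle H(y)^*R(\xi)u,u\rangle+C\mu^{-1}\|u\|^2.$$

With (16), this bounds the first term in (17).

For the second term, (15) gives $\|(\xi-T)x\|\le\mu\|Zx\|$, and hence $\|H(y)^*x\|\le C\|Zx\|$. Now (14) gives $\|x\|\le C\|Zx\|$, so $\|Z^{-1}\|\le C$. Moreover, the right side of (15) is at least $c(s+h)\|Zx\|^2$. Taking $x=Z^{-1}R(\xi)^*u$, we find

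$$c(s+h)\|R(\xi)^*u\|^2\le\operatorname{Re}\langle R(\xi)Z^{-*}u,u\rangle.$$

For fixed $h$, we have $\|Z-Z|_{y=0}\|_\pi\le C\varepsilon$. The Neumann series shows that $E=Z^{-*}$ satisfies the hypothesis of (16). This proves (17).

*Step 5: closing the estimate.* We have $\partial_hR(\xi)=-\omega R(\xi)^2$ and $|\langle R^2u,v\rangle|\le\|Ru\|\,\|R^*v\|$. Integrating from the top curve and using (17) gives

$$\mathcal I\le C+C(L+\varepsilon\mathcal I)\int_0^{\varepsilon\mu}\frac{dh}{s+h}\le CL^2+C\varepsilon_0\mathcal I.$$

Thus $\mathcal I\le CL^2$ when $\varepsilon_0$ is small.

The vertices have disjoint adjacent parameter intervals of length $s$. On the interval belonging to $z$, inequality (10) gives $\Phi_s(z;u,v)\le C\Phi_s(\xi(y,0);u,v)$. Average over these intervals and sum. The bound on $\mathcal I$ and (17) with $h=0$ give the second part of (13). ■

**Theorem 1.** *Let $X$ be a $(d,K)$-enclosure of $T$ with diameter $D>0$, and let it satisfy the corkscrew condition with constant $\kappa$. There are $C$ and $\gamma$, depending only on $d,K,\kappa$, with the following properties.*

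*(i) If $0<\delta\le1$ and $f$ is holomorphic near $X_\delta=\{z:t(z)\le\delta D\}$, then*

$$\|f(T)\|\le C\log^\gamma(e/\delta)\max_{X_\delta}|f|.$$

*(ii) If every component of $X$ has diameter at least $\theta D>0$, then every polynomial $p$ of degree at most $k$, $k\ge1$, satisfies*

$$\|p(T)\|\le C\log^\gamma(ek/\theta)\max_X|p|.$$

*Proof.* We may assume that $D=1$ and that $\delta$ is a power of two. Put $L=1+\log(2/\delta)$, and fix unit vectors $u,v$.

*A forest.* For $\delta\le2^j\le2$, let $\mathcal N_j$ be a maximal $2^j$-separated subset of

$$\Sigma_j=\{z:\ t(z)=2^j,\ \sigma(z)\le4\kappa2^j\}.$$

Write $\Phi(z)=\Phi_{2^j}(z;u,v)$ for $z\in\mathcal N_j$.

Let $z\in\mathcal N_j$ with $j\le0$. The corkscrew condition and the continuity of $t$ give a point $z'$ with $t(z')=2^{j+1}$ and $|z'-z|\le\kappa2^{j+1}$. Since $\sigma$ is $1$-Lipschitz, $z'\in\Sigma_{j+1}$. We can therefore choose a *parent* of $z$ in $\mathcal N_{j+1}$ within distance $2\kappa2^{j+1}$.

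An ancestor of $z$ in $\mathcal N_i$ lies within $4\kappa2^i$ of $z$. Every point has at most $C$ children, and (10) bounds the value of $\Phi$ at each child by $C$ times its value at the parent. The top level $\mathcal N_1$ has at most $C$ points, and $\Phi\le C$ there.

*Induction on colors.* Let the *rank* of a point be the number of distinct colors among the point and its ancestors. Let $S_r$ be the sum of $\Phi$ over all points of rank at most $r$, so that $S_0=0$.

For such a point $z$, let $\zeta$ be its highest ancestor of the same color, allowing $\zeta=z$. Either $\zeta\in\mathcal N_1$, or the parent of $\zeta$ has rank at most $r-1$. Group the points $z$ by $\zeta$ and by their level. There are at most $CL$ levels, so Lemma 5 gives

$$S_r\le CL^{4d+9}(1+S_{r-1}).$$

No rank exceeds the number of colors. Let $\gamma$ be $4d+9$ times an upper bound for that number. Then

$$\sum_j\sum_{z\in\mathcal N_j}\Phi(z)\le CL^\gamma.\tag{18}$$

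*The functional calculus.* Let $\mathcal O=\{t\ge\delta\}$ and

$$\chi(z)=\min\{1,\ 2\operatorname{dist}(z,\mathcal O)/\sigma(z)\},$$

with $\chi=1$ on the spectrum. This function is Lipschitz, is supported in $X_\delta$, and equals one near the spectrum. On $\mathcal U=\{0<\chi<1\}$ it satisfies $|\nabla\chi|\le3/\sigma$. The Cauchy–Green formula $f(T)=-\pi^{-1}\iint f\,\bar\partial\chi\,R\,dA$ gives

$$|\langle f(T)u,v\rangle|\le C\max_{X_\delta}|f|\iint_{\mathcal U}\frac{|\langle R(z)u,v\rangle|}{\sigma(z)}\,dA(z).$$

Let $z\in\mathcal U$, and let $z_1$ be a nearest point of $\mathcal O$. Then $t(z_1)=\delta$ and $|z-z_1|<\sigma(z)/2$, so $c_0\delta\le\sigma(z_1)\le\frac32\sigma(z)$. Also $\sigma(z)\le2$, because the spectrum lies in $X$.

Choose $j$ with $2^j\le\max\{\sigma(z),\delta\}<2^{j+1}$. Then $\sigma(z)\ge c2^j$. The corkscrew condition at $z_1$ gives a point within $\kappa2^j$ of $z_1$ at which $t=2^j$, and this point lies in $\Sigma_j$. Thus $z$ is within $C2^j$ of some $\zeta\in\mathcal N_j$. By (10), the integrand at $z$ is at most $C4^{-j}\Phi(\zeta)$. The points assigned to $\zeta$ have area at most $C4^j$, so (18) proves (i).

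*Polynomials.* Pommerenke [22] proved that $\max_Y|p'|\le\frac{e\,k^2}{2\operatorname{cap}Y}\max_Y|p|$ for every continuum $Y$ and $\deg p\le k$. Since $\operatorname{cap}Y\ge\frac14\operatorname{diam}Y$, Taylor's formula gives

$$|p(z)|\le\exp\Big(\frac{2e\,k^2\operatorname{dist}(z,Y)}{\operatorname{diam}Y}\Big)\max_Y|p|.\tag{19}$$

Apply (19) to the components of $X$, and use (i) with $\delta=\theta/k^2$. This proves (ii). ■

Recall that $X$ is a $K$-spectral set for $M$ if it contains the spectr$\,$um of $M$ and $\|f(M)\|\le K\max_X|f|$ for all rational $f$ without poles on $X$.

**Corollary 1.** *Let $T$ be any $d\times d$ block matrix, and let $X$ satisfy the corkscrew condition with constant $\kappa$. If $X$ is a $K$-spectral set for every Rayleigh matrix (4), then both conclusions of Theorem 1 hold.*

*Proof.* The function $f(w)=1/(z-w)$ gives condition (B). ■

## 4 | THE SPECTRAL ANALYSIS OF THE PESS PRECONDITIONED MATRIX

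Let $\alpha,\beta,l>0$ in (2), and put $\|x\|_\Omega=\|\Omega^{1/2}x\|$. Define

$$T=\Omega^{-1/2}\mathfrak A\,\Omega^{-1/2}=\begin{pmatrix}\hat A&\hat B\\-\hat B^T&0\end{pmatrix},\qquad\varphi(z)=\frac z{1+lz}.$$

Then $\|p(\mathcal P_{PESS}^{-1}\mathfrak A)\|_\Omega=\|(p\circ\varphi)(T)\|$. We assume bounds on the Rayleigh quotients of the kind used in [4]:

$$W(\hat A)\subset\mathcal R=[h_1,h_2]+i[-h_3,h_3],\qquad\|\hat B\|^2\le b_*.\tag{20}$$

Here $0<h_1<h_2$, $h_3>0$, $b_*>0$ and $4b_*\ne h_1^2$. An arbitrarily small relaxation of any given bounds ensures these conditions. Define

$$\mathcal F=\{q(z)=z^2-az+b:\ a\in\mathcal R,\ 0\le b\le b_*\},$$

and let $\mathcal E$ be the set of all roots of members of $\mathcal F$. It is compact and lies in $\operatorname{Re}z\ge0$. The substitution $\lambda=\varphi(z)$ turns $q(z)=0$ into equation (23) of [4].

Since $0\in\mathcal E$, we also need the sets

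$$\mathcal E_\varrho=\{z\in\mathcal E:\ |z|\ge\varrho\}.$$

In this section, constants depend only on $h_1,h_2,h_3,b_*$ and $l$.

**Lemma 6.** *There are $\varrho_0,K,\kappa,\theta>0$ with the following property. If (20) holds and $0\le\varrho\le\min\{\varrho_0,\sigma_{\min}(T)\}$, then $\mathcal E_\varrho$ is a $(2,K)$-enclosure of $T$. It satisfies the corkscrew condition with constant $\kappa$, and its components have diameter at least $\theta$.*

*Proof.* Write $t_0(z)=\operatorname{dist}(z,\mathcal E)$. We first treat $\varrho=0$.

A double root of some $q\in\mathcal F$ has the form $z_0=a/2$, with $a$ real and $b=z_0^2$. The values of $\mathcal F$ at $z_0$ form the rectangle $z_0^2-z_0\mathcal R+[0,b_*]$. Because $4b_*\ne h_1^2$, zero is an interior point of this rectangle. Hence $z_0$ is an interior point of $\mathcal E$.

By compactness, there is $c_1>0$ such that every $q\in\mathcal F$ has a root at distance at least $c_1(1+|z|)$ from any given $z\notin\mathcal E$. Thus

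$$|q(z)|\ge c_1(1+|z|)\,t_0(z).$$

Every Rayleigh matrix has the form $M=\left(\begin{smallmatrix}a&w\\-\bar w&0\end{smallmatrix}\right)$ with $a\in\mathcal R$ and $|w|^2\le b_*$. Cramer's rule now gives

$$\sigma_{\min}(z-M)\ge c\,t_0(z).\tag{21}$$

Since $\mathcal E$ is bounded, it suffices to check the corkscrew condition for bounded $z\notin\mathcal E$ and small $r$. The convex set $\{q(z):q\in\mathcal F\}$ omits zero, so $\operatorname{Re}[e^{i\vartheta}q(z)]>0$ on $\mathcal F$ for some $\vartheta$.

On the convex subfamily where $|q(z)|\le c_1^2/2$, the nearer root lies within $c_1/2$ of $z$, and therefore $|q'(z)|\ge c_1/2$. Choose a unimodular $\omega$ such that $\operatorname{Re}[e^{i\vartheta}\omega q'(z)]\ge c_1/2$ on this subfamily. For all $r$ below a fixed constant, Taylor's formula gives $|q(z+r\omega)|\ge c_1r/4$ on the whole of $\mathcal F$. Hence $t_0(z+r\omega)\ge cr$.

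The family $\mathcal F$ is connected, so $\mathcal E$ has at most two components, and each contains a root of every $q\in\mathcal F$. Neither is a single point, because $b$ varies.

Now let $\varrho>0$. For small $b$, the small root is $z(b)=b/a+O(b^2)$, with $z'(b)=1/a+O(b)$. If $\varrho_0$ is small, every $z\in\mathcal E$ with $|z|\le2\varrho_0$ is such a root. Increasing $b$ joins it, within $\mathcal E$, to the circle of radius $3\varrho_0$. Along this arc, the modulus increases at a rate of at least $1/2$ per unit length. Every other point of $\mathcal E$ lies in a subcontinuum of $\mathcal E\cap\{|z|\ge\varrho_0\}$ whose diameter is bounded below. This proves the claim on components.

Following the arc from a nearest point of $\mathcal E$ also gives

$$\operatorname{dist}(z,\mathcal E_\varrho)\le5\max\{t_0(z),\ \varrho-|z|\}.$$

If the maximum is $t_0(z)$, then (21) gives (B). Otherwise, $G=-\varrho T^{-1}$ gives (A), because $\|G\|\le1$ and $\operatorname{Re}[G(z-T)]\succeq(\varrho-|z|)I$.

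It remains to find corkscrew points when $|z|<\varrho$. For $r\le4\varrho$, move toward the origin by $\min\{r/4,|z|\}$. For $r>4\varrho$, take $z'=-r/2$. ■

**Theorem 2.** *Let $\alpha,\beta,l>0$, let (20) hold, and let $0\le\varrho\le\min\{\varrho_0,\sigma_{\min}(T)\}$. Every polynomial $p$ of degree at most $k$, $k\ge1$, satisfies*

$$\|p(\mathcal P_{PESS}^{-1}\mathfrak A)\|_\Omega\le C\log^\gamma(ek)\max_{\varphi(\mathcal E_\varrho)}|p|,\tag{22}$$

*where $C$ and $\gamma$ do not depend on $m$, $n$ or $\varrho$. In particular, the preconditioned residuals of left-preconditioned GMRES in the $\Omega$-inner product satisfy*

$$\frac{\|r_k\|_\Omega}{\|r_0\|_\Omega}\le C\log^\gamma(ek)\min_{\substack{\deg p\le k\\p(0)=1}}\ \max_{\varphi(\mathcal E_\varrho)}|p|.$$

*For $\varrho=0$, bound (22) is sharp up to the factor $C\log^\gamma(ek)$: for each $p$, the supremum of its left side over all problems satisfying (20) is at least $\max_{\varphi(\mathcal E)}|p|$.*

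*Proof.* By Lemma 6, Theorem 1(i) applies with $X=\mathcal E_\varrho$, $f=p\circ\varphi$ and $\delta=c/k^2$. The map $\varphi$ is holomorphic and bi-Lipschitz on a fixed neighborhood of $\mathcal E$. Applying (19) to the components of $\varphi(X)$ gives $\max_{X_\delta}|f|\le C\max_{\varphi(X)}|p|$. This proves (22), and the residual bound follows from the minimization property of GMRES.

For the last claim, let $a\in\mathcal R$ and $0<b\le b_*$, and take

$$\hat A=\begin{pmatrix}\operatorname{Re}a&-\operatorname{Im}a\\ \operatorname{Im}a&\operatorname{Re}a\end{pmatrix},\qquad\hat B=\sqrt b\,I_2.$$

This problem satisfies (20), and both roots of $z^2-az+b$ are eigenvalues of $T$. Such roots are dense in $\mathcal E$. ■

*Remark 2.* Theorem 2 needs no information on eigenvectors, and the preconditioned matrix may be defective. The constants do depend on the bounds in (20).

## 5 | EXAMPLES

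We give two analytical examples. The first shows that the logarithm cannot be removed from Theorem 1. The second shows that the dimension $d$ must be bounded.

**Example 1.** This construction follows the conditional-basis idea behind the counterexamples of McIntosh and Yagi [23]. Let $J$ be the $N\times N$ upper shift, let $q$ be a large fixed integer, and put

$$V=(I-J)^{1/4},\quad S=\operatorname{diag}(q^{-2j})_{j=1}^N,\quad T=V^{-T}SV^T,\quad G=V^{-1}V^T.$$

Identify vectors with polynomials on the unit circle. Then $V^{\pm1}$ and $V^{\pm2}$ are compressions of multiplication by $(1-\bar w)^{\pm1/4}$ and $(1-\bar w)^{\pm1/2}$. For $y=V^Tx$,

$$x^*Gx=\int(1-\bar w)^{-1/2}|y|^2,\qquad\|x\|^2\le\int|1-w|^{-1/2}|y|^2.$$

Hence $|\arg x^*Gx|\le\pi/4$ and $\operatorname{Re}G\succeq I/\sqrt2$. The substitution $x=Vy$ similarly gives $\operatorname{Re}G^{-1}\succeq I/\sqrt2$, so $\|G\|\le\sqrt2$. Furthermore,

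$$GT=S^{1/2}(I-J/q)^{-1/4}(I-J^T/q)^{1/4}S^{1/2}=S^{1/2}(I+O(1/q))S^{1/2}.$$

For large $q$, all ratios $x^*GTx/x^*Gx$ therefore lie in the convex set

$$X=\{z:\ |z|\le\tfrac12,\ |\arg z|\le\pi/3\}.$$

Thus $|x^*G(z-T)x|\ge t(z)/\sqrt2$ for unit $x$. By convexity of the numerical range, $X$ is a $(1,2)$-enclosure of $T$ for every $N$.

Put $n_j=q^{2j-1}$ and

$$p(z)=\sum_{j=1}^N(-1)^j\big[(1-z)^{n_j}-(1-z)^{n_{j+1}}\big].$$

On $X$ we have $|(1-z)^n-1|\le n|z|$ and $|1-z|^n\le e^{-n|z|/4}$. Replace $(1-z)^{n_j}$ by $1$ when $n_j|z|\le1$, and by $0$ otherwise. The total error is $O(1)$ on $X$ and $O(1/q)$ at the points $q^{-2j}$. Therefore $\max_X|p|\le C$ and $p(S)=F+O(1/q)$, where $F=\operatorname{diag}((-1)^j)$.

Now $V^{-T}FV^TF=(I-J^T)^{-1/4}(I+J^T)^{1/4}$. The partial sums of the Taylor coefficients of $((1+w)/(1-w))^{1/4}$ grow like $j^{1/4}$. Applying this matrix to the vector of ones shows that its norm is at least $cN^{1/4}$. On the other hand, $\|V^{-T}\|\,\|V^T\|\le CN^{1/4}$. For sufficiently large fixed $q$ and $k=q^{2N+1}$, it follows that

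$$\|p(T)\|\ge c\,(\log k)^{1/4}\max_X|p|.$$

**Example 2.** Suppose that $\mathcal V$ may contain all matrices. Then (A) is equivalent to the Kreiss condition $\sigma(z)\ge t(z)/K$, since $G$ can be the adjoint of the unitary polar factor of $z-T$.

For each $\vartheta<1$, Spijker et al. [14] constructed matrices $T_k$ that satisfy the Kreiss condition on the unit disk with one constant, while $\|T_k^k\|\ge ck^\vartheta$. Theorem 1 therefore fails if $d$ is not bounded.

## 6 | CONCLUSIONS

Under a corkscrew condition, an enclosure certified with a linear margin by finitely many Rayleigh quotients controls matrix functions up to a polylogarithmic factor. This holds for any fixed number of quotients or blocks, and some power of the logarithm is unavoidable. For the PESS preconditioner with a positive definite shift, the scalar eigenvalue equation and a lower bound on the smallest singular value thus give a dimension-free GMRES bound.

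Two questions remain open. Our exponent grows with the number of colors, which is exponential in $d$, and we do not know its best value. We also do not know whether Corollary 1 holds when only the Rayleigh matrices with $r=1$ are controlled.
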